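# Stable allocations for collaborative price setting beyond multinomial logit and constant market shares

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Schlicher and Lurkin (2021) showed that transport operators who set prices jointly can share their profit in a stable way, provided that demand is multinomial logit with one price sensitivity, every coalition holds its market share constant, and outsiders keep their prices. We drop the market share constraint and allow any generalized extreme value (GEV) model with an independent no-purchase option and a common, or block-wise common, price sensitivity. Assuming that outsiders do not raise their prices, we give an explicit allocation that is in the core if and only if it is individually rational. This holds whenever no operator gains from a unilateral price cut, and hence at every Nash equilibrium. For multinomial logit demand, we extend the earlier theorem to operator-specific sensitivities and market share bands. Starting from equilibrium prices, the logit allocation is also stable when outsiders best respond. Finally, we show that under a constant market share, with at least three operators and a common sensitivity, the only smooth GEV models that always yield a non-empty core are the single-nest logit models.*

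**Keywords:** game theory, choice-based pricing, generalized extreme value models, core, allocation rules

## 1. Introduction

Operators of shared bikes and scooters can often earn more by pricing together than by pricing alone. Such an agreement lasts only if the joint profit can be divided so that no group of operators prefers to leave, that is, if there is a core allocation. Motivated by the exemptions to Article 101 of the Treaty on the Functioning of the European Union, Schlicher and Lurkin (2021) modeled this problem as a transport choice (TC) game. Their main result (Theorem 3 of that paper) says that their market share exchange (MSE) rule always selects a core allocation.

That result rests on three assumptions. First, travelers follow a multinomial logit (MNL) model with a single price sensitivity, so two scooter services cannot be closer substitutes than a scooter and a bike. Second, a group that leaves must keep its market share exactly where it was, although a market share limit imposes only a ceiling. In particular, an operator who leaves alone cannot change its price. Third, the remaining operators do not react. Schlicher and Lurkin observe that their result survives if outsiders punish the deviators, and they name richer choice models as a topic for further research.

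We relax each assumption. As in their model, every operator sells one service at a constant unit cost. Demand follows a generalized extreme value (GEV) model with an independent no-purchase option. This family includes the nested, cross-nested and paired combinatorial logit models. Price sensitivities may differ between independent blocks of services, but not within a block. Our results are as follows.

1. **GEV demand without a market share constraint (Theorem 1).** Suppose that coalitions choose their prices freely and outsiders do not raise theirs. We define a generalized exchange rule under which the gain of any coalition from leaving is at most the sum of the positive gains of its members from leaving alone. If no operator profits from a unilateral cut of its initial price, the allocation is in the core and the collaboration does not increase the combined market share.
2. **MNL demand with market share bands (Theorem 2).** For arbitrary initial prices and operator-specific sensitivities, a version of the rule is stable when coalitions may give up part of their market share and outsiders may react in any way that does not lower their own combined share. The theorem of Schlicher and Lurkin is a special case.
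3. **The reach of the constant market share (Theorem 3).** With at least three operators and a common sensitivity, a smooth GEV model gives every TC game a non-empty core if and only if it is a logit model with a single nest. So the original theorem cannot be carried over to other such models while its constraint is kept.
4. **MNL demand with best-responding outsiders (Theorem 4).** If the initial prices form the Nash equilibrium, the allocation of Theorem 1 remains stable when outsiders individually best respond, even if the deviating coalition moves first.

We also show that core non-emptiness in Theorem 1 does not extend to mixed logit demand.

Section 2 discusses related work and Section 3 collects preliminaries. Sections 4 and 5 introduce the situations and the games. Section 6 presents the allocation rules, Section 7 treats best-responding outsiders, and Section 8 concludes. The main text sketches the proofs of the theorems, and Appendix A gives all proofs in full.

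## 2. Related literature

### 2.1. Choice-based pricing

Optimal monopoly prices are known for MNL and nested logit demand (Li and Huh, 2011). Zhang et al. (2018) show that a constant markup is optimal in every GEV model with a common price sensitivity, and Mai and Jaillet (2019) also treat block-wise sensitivities. The solution of the grand coalition's problem in Lemma 1 is therefore not new. Our contribution concerns the division of its value.

### 2.2. Non-cooperative game theory

Price competition under MNL demand is an aggregative game, and its equilibrium is well understood (Li and Huh, 2011; Nocke and Schutz, 2018). We use its standard first-order conditions in Section 7. For other GEV models we need neither existence nor uniqueness of an equilibrium, and we make no concavity or supermodularity assumption on profits.

### 2.3. Cooperative game theory

Our starting point is Schlicher and Lurkin (2021), to whom the idea of trading market share at a single price in this setting is due. Supporting a core allocation by prices goes back to market games (Shapley and Shubik, 1969). In the MNL case, the additional term in our rule is a personalized price for a public good, in the spirit of Lindahl equilibria (Foley, 1970) and of the transfers of Chander and Tulkens (1997).

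Chander and Tulkens (1997) introduced the γ-core, in which outsiders individually best respond. It is non-empty in quantity-setting oligopolies under standard assumptions (Chander, 2010). Currarini and Marini (2003) let the deviating coalition move first and treat symmetric games with strategic complements. Chakrabarti et al. (2024) study the resulting λ-core for separable games. Cores of price-setting games with linear demand are analyzed by Lardon (2019) and Bando et al. (2026).

The closest antecedent of Theorem 4 is Stamatopoulos (2020), who proves that asymmetric aggregative games have a non-empty γ-core under monotonicity assumptions. Accordingly, we do not claim γ-core non-emptiness alone as new. Theorem 4 gives an explicit allocation that withstands a larger set of deviations. We know of no earlier core result for general GEV demand.

## 3. Preliminaries on Discrete Choice and Cooperative Game Theory

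### 3.1. Discrete Choice Theory

A traveler picks a service from a finite set $N$ or the no-purchase option $0$. Service $i$ has utility $\ln y_i+\varepsilon_i$ and option $0$ has utility $\varepsilon_0$. In a GEV model (McFadden, 1978), the vector $(\varepsilon_i)_{i\in N}$ has distribution function $t\mapsto\exp(-G((e^{-t_i})_{i\in N}))$, where the *generating function* $G$ is homogeneous of degree one. We take $\varepsilon_0$ to be an independent standard Gumbel variable. Throughout, $G$ is continuously differentiable on $\mathbb R^N_{++}$, with partial derivatives $G_i>0$. The choice probabilities are
$$\mathbb P(i)=\frac{y_iG_i(y)}{1+G(y)}\quad(i\in N),\qquad \mathbb P(0)=\frac1{1+G(y)}.$$
The MNL model has $G(y)=\sum_i y_i$. A *single-nest logit* model has $G(y)=(\sum_i b_iy_i^\mu)^{1/\mu}$ with $\mu\ge1$ and all $b_i>0$. A nested logit model is a sum of such functions over disjoint nests.

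The vector $(e^{\varepsilon_i})_{i\in N}$ is max-stable, with Fréchet margins of shape one. By the spectral representation of max-stable laws (de Haan and Resnick, 1977; Resnick, 1987, Proposition 5.11, after rescaling the margins), there is a finite measure $\nu$ on the simplex $\mathcal S=\{z\in\mathbb R^N_+:\sum_i z_i=1\}$ such that
$$G(y)=\int_{\mathcal S}\max_{i\in N}z_iy_i\,d\nu(z)\qquad\text{for all }y\in\mathbb R^N_{++}.\tag{1}$$
We call the points $z\in\mathcal S$ *segments*. For the MNL model, $\nu$ has mass one at each unit vector.

### 3.2. Cooperative Game Theory

A cooperative game is a pair $(N,v)$ with $v:2^N\to\mathbb R$ and $v(\emptyset)=0$. For $a\in\mathbb R^N$ and $M\subseteq N$ we write $a_M=\sum_{i\in M}a_i$. An allocation $a$ is *efficient* if $a_N=v(N)$ and *individually rational* if $a_i\ge v(\{i\})$ for all $i$. The core $\mathscr C(N,v)$ consists of the efficient allocations with $a_M\ge v(M)$ for all $M\subseteq N$. We write $t^+=\max\{t,0\}$.

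## 4. Generalized Transport Choice situations

A *generalized transport choice (GTC) situation* is a tuple $\theta=(N,p,c,\alpha,\beta,G)$. Operator $i\in N$ has initial price $p_i\in\mathbb R$, unit cost $c_i\in\mathbb R$, quality $\alpha_i\in\mathbb R$ and price sensitivity $\beta_i>0$. We require that $N$ can be partitioned into *blocks* such that $G$ is a sum of generating functions, one for each block, and $\beta_i$ is constant on each block. This covers every GEV model with a common sensitivity, nested logit with nest-specific sensitivities, and MNL with arbitrary sensitivities. In the last case we speak of an *MNL situation*.

For a price vector $x\in\mathbb R^N$, let
$$y_i(x)=e^{\alpha_i-\beta_ix_i},\qquad D(x)=G(y(x)),\qquad D^i(x)=y_i(x)G_i(y(x)).$$
Market shares and profits are
$$q_i(x)=\frac{D^i(x)}{1+D(x)},\qquad q_0(x)=\frac1{1+D(x)},\qquad \pi_i(x)=(x_i-c_i)q_i(x).$$
The initial shares are $s_i=q_i(p)$ and $s_0=q_0(p)$. The most that operator $i$ can earn by keeping or cutting its own price is
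$$u_i=\sup_{t\le p_i}\pi_i(t,p_{-i}).$$
We call $p$ *competitive* if $u_i=\pi_i(p)$ for all $i\in N$. Every Nash equilibrium is competitive, and so is $p=c$.

For $\phi\in\mathbb R$, define
$$p_i^\phi=c_i+\phi+\frac1{\beta_i},\qquad T(\phi)=\sum_{i\in N}\frac{D^i(p^\phi)}{\beta_i}.$$

**Lemma 1.** *In every GTC situation, $T$ is continuous, positive and strictly decreasing, and so has a unique fixed point $\phi^*>0$. For all $x$ and $\phi$,*
$$\pi_N(x)\le\phi\,q_N(x)+T(\phi)\,q_0(x),\quad\text{with equality at }x=p^\phi.\tag{2}$$
*The joint profit $\pi_N$ has maximum $\phi^*$, attained at $p^*=p^{\phi^*}$.*

**Example 1.** Operators 1 and 2 offer scooters, and operators 3 and 4 offer bikes. Let
$$G(y)=\sqrt{y_1^2+y_2^2}+\sqrt{y_3^2+y_4^2},$$
and let $\beta_i=1$, $c_i=0$, $p_i=\frac34$ and $\alpha_i=\frac34-\frac12\ln2$ for all $i$. Then $s_i=\frac16$ and $\pi_i(p)=\frac18$. For $x_1>0$, the derivative
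$$\frac{\partial\ln\pi_1}{\partial x_1}=\frac1{x_1}-2+\frac{y_1^2}{y_1^2+y_2^2}+q_1$$
decreases in $x_1$ and vanishes at $p$. By symmetry, $p$ is a Nash equilibrium. Here $T(\phi)=2e^{-1/4-\phi}$, so collaboration can raise the joint profit from $0.5$ to $\phi^*\approx0.742$. ⋄

## 5. Cooperative Transport Choice Games

We consider three games, which differ in what a coalition and its outsiders may do. In each of them, $x$ ranges over $\mathbb R^N$.

**Definition 1.** For a GTC situation, the *TC game*, the *free pricing game* and the *band game* with parameter $\rho\in[0,1]$ are given by
$$\begin{aligned}
v^{TC}(M)&=\sup\{\pi_M(x):\ q_M(x)=s_M,\ \ x_j=p_j\text{ for all }j\notin M\},\\
v^{F}(M)&=\sup\{\pi_M(x):\ x_j\le p_j\text{ for all }j\notin M\},\\
v^{\rho}(M)&=\sup\{\pi_M(x):\ \rho s_M\le q_M(x)\le s_M,\ \ q_{N\setminus M}(x)\ge s_{N\setminus M}\}.
\end{aligned}$$

For MNL demand with a common sensitivity, $v^{TC}$ is the game of Schlicher and Lurkin (2021). In the other two games, a coalition is credited with the most favorable admissible behavior of the outsiders. A core allocation is therefore stable against every admissible behavior.

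**Remark 1.** The free pricing game needs some condition on $p$. Take an MNL situation with $|N|\ge2$ and $p=p^*$. At $p$ we have $\partial\pi_i/\partial x_i=\beta_is_i(\pi_i(p)-\phi^*)<0$. Hence $\sum_iv^F(\{i\})>\pi_N(p)=v^F(N)$, and the core is empty.

## 6. Allocation rules

**The generalized exchange rule.** For a segment $z$ and prices $x$, let
$$g_z(x)=\max_{i\in N}z_iy_i(x),\qquad h_z(\phi)=\max_{i\in N}\frac{z_iy_i(p^\phi)}{\beta_i}.$$
Let $Z_i(x)$ be the set of segments that operator $i$ *wins* at $x$, meaning that $i$ is the unique maximizer in $g_z(x)$. Put
$$\tau_i(\phi)=\int_{Z_i(p)}h_z(\phi)\,d\nu(z).$$
The *generalized exchange rule* is
$$E_i=\phi^*s_i+\tau_i(\phi^*)\,s_0\qquad\text{for all }i\in N.\tag{3}$$
Each operator is thus paid for the segments that it wins at the *initial* prices, whoever serves them after the agreement.

In an MNL situation, $\tau_i(\phi)=y_i(p^\phi)/\beta_i$, and (3) can be rewritten as
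$$E_i=\pi_i(p^*)-\phi^*\big(q_i(p^*)-s_i\big)-\tau_i(\phi^*)\big(q_0(p^*)-s_0\big).$$
The first two terms have the form of the MSE rule. The third is operator $i$'s contribution to the cost of the market share that the operators give up together.

**Remark 2.** The rule can be computed from $G$ without knowing $\nu$. Write $y=y(p)$ and $y^*=y(p^*)$, and let $\vee$ be the componentwise maximum. Then
$$\beta_i\tau_i(\phi^*)=y_i^*G_i(y)+y_i\int_{y_i^*/y_i}^{\max_jy_j^*/y_j}\big[G_i(y)-G_i\big(y\vee(y^*/r)\big)\big]\,dr.$$

We can now state our main result.

**Theorem 1.** *In every GTC situation, $E$ is efficient for the free pricing game, and*
$$v^F(M)-E_M\le\sum_{i\in M}(u_i-E_i)^+\qquad\text{for all }M\subseteq N.\tag{4}$$
*Moreover:*

*(a) $E\in\mathscr C(N,v^F)$ if and only if $E$ is individually rational in $(N,v^F)$.*

*(b) If $p$ is competitive, in particular if $p$ is a Nash equilibrium, then $E\in\mathscr C(N,v^F)$, $p^*\ge p$ and $q_N(p^*)\le s_N$.*

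The proof splits a deviating coalition into the members who cut their price and those who do not. It also splits the segments into those that become more attractive and those that do not. The contribution of the first kind of segment is bounded by what the price cutters could earn alone. The contribution of the second kind is bounded by what $E$ pays the other members.

**Remark 3.** If $p$ is competitive, part (b) shows that any ceiling on the combined market share that is met at $p$ is also met at $p^*$. Imposing such a ceiling on all coalitions leaves $v^F(N)$ unchanged and raises no other value, so $E$ stays in the core. Prices do not fall, however, and we do not claim that the other conditions for an antitrust exemption are met.

**Example 2.** In Example 1, symmetry gives $E_i=\phi^*/4\approx0.185$, against an initial profit of $0.125$. By Theorem 1, this allocation is in the core of the free pricing game. The combined market share drops from $0.667$ to about $0.426$. ⋄

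The GEV family cannot be replaced by the family of all random utility models.

**Proposition 1.** *There is a finite mixture of MNL models, with three operators, a common price sensitivity and competitive initial prices, whose free pricing game has an empty core.*

**The exchange rule with a market share band.** We now turn to MNL situations with arbitrary initial prices. As $\phi$ runs through $\mathbb R$, the share $q_N(p^\phi)$ decreases strictly and continuously from 1 to 0. Hence there is a unique $\phi_\rho$ for which $q_N(p^{\phi_\rho})$ is the point of $[\rho s_N,s_N]$ nearest to $q_N(p^*)$. Define
$$E_i^\rho=\phi_\rho s_i+\tau_i(\phi_\rho)s_0+(1-\rho)\big(T(\phi_\rho)-\phi_\rho\big)^+s_i\qquad\text{for all }i\in N.$$

**Theorem 2.** *For every MNL situation and every $\rho\in[0,1]$, we have $E^\rho\in\mathscr C(N,v^\rho)$. Moreover, $\mathscr C(N,v^1)\subseteq\mathscr C(N,v^{TC})$, and $E^1$ is the MSE allocation when all sensitivities are equal.*

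The proof bounds each operator's profit by a linear function of its own share and the no-purchase share. The choice of $\phi_\rho$ makes this bound tight for the grand coalition.

**The constant market share under GEV demand.** One may ask whether some other rule would stabilize the original TC game for all GEV models. The next theorem shows that no rule can.

**Theorem 3.** *Let $|N|\ge3$, fix a common price sensitivity, and let the generating function $G$ be three times continuously differentiable on $\mathbb R^N_{++}$. Then $\mathscr C(N,v^{TC})\ne\emptyset$ for all $p$, $c$ and $\alpha$ if and only if $G$ is a single-nest logit model.*

For necessity, we consider equal margins, at which the grand coalition gains nothing. Then no coalition $N\setminus\{k\}$ may gain either, which yields a system of differential equations for $G$. We solve this system by a classical separability argument (cf. Bergson, 1936; Leontief, 1947). Sufficiency reduces to Theorem 2.

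**Example 3.** In Example 1, all margins are equal and the second derivatives of $G$ satisfy $G_{14}=0>G_{34}$. This violates the necessary condition (10) in Appendix A, so the TC game has an empty core. Thus, even in a symmetric market at equilibrium, no stable agreement exists under the constant market share constraint, whereas Example 2 gives one without it. ⋄

## 7. An extension to best-responding outsiders

When a coalition raises its prices, outsiders may want to follow, which makes the deviation more attractive. The free pricing game rules this out, and we now allow it for MNL demand. In an MNL situation, each operator $j$ has a unique best response $BR_j(x_{-j})$, and there is a unique Nash equilibrium (see Appendix A). Define
$$v^R(M)=\sup\big\{\pi_M(x):\ x_j\le\max\{p_j,BR_j(x_{-j})\}\text{ for all }j\notin M\big\}.$$
Each outsider may keep its price, best respond, or charge less than either.

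**Theorem 4.** *In every MNL situation in which $p$ is the Nash equilibrium, $E\in\mathscr C(N,v^R)$.*

The proof distinguishes two cases. If the no-purchase share does not fall, no outsider loses market share and the linear bound behind Theorem 2 applies. If it falls, no outsider has raised its price and Theorem 1 applies.

**Remark 4.** Every price vector at which all outsiders best respond is feasible for $v^R(M)$, whether the coalition moves with them or before them. Under the assumptions of Theorem 4, $E$ therefore lies in both the γ-core and the λ-core.

## 8. Conclusions

Stable profit sharing in collaborative pricing requires neither MNL demand nor a constant market share. In every GTC situation with competitive initial prices, one explicit allocation deters all coalitions, provided that outsiders do not raise their prices. For MNL demand, the rule also handles market share bands at arbitrary initial prices, and best-responding outsiders at equilibrium prices. Theorem 3 and Proposition 1 show that core non-emptiness extends neither to the constant market share game under general GEV demand nor to free pricing under mixed logit demand.

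We leave open whether $v^R$ has a non-empty core under nested logit demand, and whether Theorem 1 extends to operators with several services.

## Appendix A

We take $\nu$ to be the sum of the spectral measures of the blocks. Then, for almost every $z$, all operators with $z_i>0$ have the same sensitivity. Note also that $g_z(x)>0$, so $z\in Z_i(x)$ implies $z_i>0$.

**Lemma 2.** *In every GTC situation, the following hold for all $x\in\mathbb R^N$ and $\phi\in\mathbb R$.*

*(i) The sets $Z_i(x)$ partition $\mathcal S$ up to a null set, and $D^i(x)=\int_{Z_i(x)}g_z(x)\,d\nu$.*

*(ii) $G_i$ is non-decreasing in $y_i$ and non-increasing in $y_j$ for $j\ne i$. The share $q_i$ is non-decreasing in $x_j$ for $j\neq i$.*

*(iii) $T(\phi)=\int h_z(\phi)\,d\nu=\tau_N(\phi)$, and*
$$(x_i-c_i)\,g_z(x)\le\phi\,g_z(x)+h_z(\phi)\qquad\text{for all }z\in Z_i(x).\tag{5}$$

**Proof.** (i) Apply dominated convergence to (1). The right derivative of $G$ in $y_i$ is the integral of $z_i$ over the segments where $i$ is a maximizer. The left derivative is the integral of $z_i$ over $Z_i(x)$. The two are equal, and $z_i>0$ wherever $i$ is a maximizer. So ties have measure zero, and
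$$G_i(y(x))=\int_{Z_i(x)}z_i\,d\nu.$$
Multiplying by $y_i(x)$ gives the claim.

(ii) The set $Z_i(x)$ grows with $y_i$ and shrinks as $y_j$ increases, which gives the claims on $G_i$. Raising $x_j$ therefore weakly raises $D^i$. It also lowers $D$, so $q_i$ does not decrease.

(iii) For almost every $z\in Z_i(p^\phi)$, we have $h_z(\phi)=g_z(p^\phi)/\beta_i$. Part (i), applied at $p^\phi$ and at $p$, now gives the two identities. The function $t\mapsto(t-c_i-\phi)e^{\alpha_i-\beta_it}$ has maximum $y_i(p^\phi)/\beta_i$, attained at $t=p_i^\phi$. Multiplying by $z_i$ yields (5). □

### Proof of Lemma 1

Each $h_z$ is positive, continuous and strictly decreasing, and $h_z(\phi)$ is bounded uniformly in $z$ for $\phi$ in a compact set. By Lemma 2(iii), $T$ is positive, continuous and strictly decreasing.

Integrating (5) over $Z_i(x)$ and summing over $i$ gives
$$\sum_{i\in N}(x_i-c_i)D^i(x)\le\phi D(x)+T(\phi).$$
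At $x=p^\phi$ this is an equality, by the definition of $T$. Dividing by $1+D(x)$ gives (2). For $\phi=\phi^*$, the right-hand side of (2) equals $\phi^*$ for every $x$. □

### Proof of Theorem 1

Write $h_z=h_z(\phi^*)$ and $w_i=\max\{u_i,E_i\}$. Inequality (4) says that $v^F(M)\le w_M$.

**Step 1. Basic properties of $E$.** By Lemma 2(i),
$$\frac{E_i}{s_0}=\int_{Z_i(p)}\big(\phi^*g_z(p)+h_z\big)\,d\nu.\tag{6}$$
Hence $E_i\ge0$, and (5) at $x=p$ gives $\pi_i(p)\le E_i$. Moreover,
$$E_N=\phi^*s_N+T(\phi^*)s_0=\phi^*=v^F(N),$$
so $E$ is efficient.

**Step 2. A formula for the profit of a deviation.** Fix $M$ and a vector $x$ with $x_j\le p_j$ for all $j\notin M$. Let
$$\Pi=\sum_{i\in M}(x_i-c_i)^+q_i(x).$$
Since $\pi_M(x)\le\Pi$, it suffices to show that $\Pi\le w_M$. By Lemma 2(ii), raising the outsiders' prices does not lower $\Pi$. We may therefore assume that $x_j=p_j$ for all $j\notin M$.

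Let $r_z=(x_i-c_i)^+g_z(x)$ if $z\in Z_i(x)$ for some $i\in M$, and let $r_z=0$ otherwise. Then $\int r_z\,d\nu=\Pi\,(1+D(x))$. From (5) and $\phi^*>0$ we get
$$r_z\le\phi^*g_z(x)+h_z\qquad\text{for all }z\in\mathcal S.\tag{7}$$
Integrating (7) gives $\Pi\,(1+D(x))\le\phi^*D(x)+\phi^*$, so $\Pi\le\phi^*$. Since $1/s_0=1+D(p)$, we also have
$$\frac{\Pi}{s_0}=\int_{\mathcal S}I_z\,d\nu,\qquad\text{where }I_z=r_z+\Pi\,\big(g_z(p)-g_z(x)\big).\tag{8}$$

Let $K=\{i\in M:x_i<p_i\}$ and $L=M\setminus K$. If $\Pi\le w_K$, we are done, because $w_L\ge0$. So assume that $\Pi>w_K$. We split the integral in (8) over
$$A=\{z\in\mathcal S:g_z(x)>g_z(p)\}$$
and its complement.

**Step 3. The segments in $A$.** Let $x'$ be the componentwise minimum of $x$ and $p$. Then $g_z(x')=\max\{g_z(x),g_z(p)\}$, so
$$\delta:=\int_A\big(g_z(x)-g_z(p)\big)\,d\nu=D(x')-D(p)\ge0.$$
Suppose that $z\in A\cap Z_i(x)$. Then $z_iy_i(x)>z_jy_j(p)$ for every $j\in N$, including $j=i$. It follows that $i\in K$, that $z\in Z_i(x')$, and that $g_z(x)=g_z(x')$. Hence
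$$\int_Ar_z\,d\nu\le\sum_{i\in K}(x_i-c_i)^+D^i(x')=\big(1+D(x')\big)\sum_{i\in K}(x_i-c_i)^+q_i(x').$$
For $i\in K$ we have $x'_i=x_i<p_i$ and $x'_{-i}\le p_{-i}$. So Lemma 2(ii) gives
$$(x_i-c_i)^+q_i(x')\le(x_i-c_i)^+q_i(x_i,p_{-i})\le u_i^+\le w_i.$$
Using $1+D(x')=1/s_0+\delta$ and $\Pi>w_K$, we obtain
$$\int_AI_z\,d\nu\le\Big(\frac1{s_0}+\delta\Big)w_K-\Pi\delta\le\frac{w_K}{s_0}.$$

**Step 4. The segments outside $A$.** Almost every $z\notin A$ lies in $Z_j(p)$ for some $j\in N$. There are three cases.

- If $j\in K$, then $g_z(x)\ge z_jy_j(x)>z_jy_j(p)=g_z(p)$. This contradicts $z\notin A$.
- If $j\notin M$, then $z_jy_j(x)=g_z(p)\ge g_z(x)$. So $j$ is still a maximizer at $x$, and $g_z(x)=g_z(p)$. No member of $M$ wins $z$, so $r_z=0$ and $I_z=0$.
- If $j\in L$, we use $g_z(p)\ge g_z(x)$, $\Pi\le\phi^*$ and (7) to get
$$I_z\le r_z+\phi^*\big(g_z(p)-g_z(x)\big)\le\phi^*g_z(p)+h_z.$$

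The last expression is non-negative, so we may integrate it over all of $\bigcup_{j\in L}Z_j(p)$. By (6),
$$\int_{\mathcal S\setminus A}I_z\,d\nu\le\frac{E_L}{s_0}.$$
Together with (8) and Step 3, this gives $\Pi\le w_K+E_L\le w_M$, which proves (4).

**Step 5. Parts (a) and (b).** We have $u_i\le v^F(\{i\})$. So if $E$ is individually rational, the right-hand side of (4) vanishes and $E$ is in the core. The converse is immediate, which proves (a).

Now let $p$ be competitive. Then $u_i=\pi_i(p)\le E_i$ by Step 1, and (4) again shows that $E$ is in the core.

It remains to show that $p_i\le p_i^*$. This is clear if $p_i\le c_i$, so assume that $p_i>c_i$. For $t>c_i$, let
$$f(t)=\frac{(t-c_i)\,e^{\alpha_i-\beta_it}\,G_i(y(p))}{1+D(t,p_{-i})}.$$
For $c_i<t\le p_i$, Lemma 2(ii) and competitiveness give $f(t)\le\pi_i(t,p_{-i})\le\pi_i(p)=f(p_i)$. Therefore
$$0\le(\ln f)'(p_i)=\frac1{p_i-c_i}-\beta_i(1-s_i).$$
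Rearranging gives $p_i-c_i\le1/\beta_i+\pi_i(p)$. Since $\pi_i(p)\le E_i\le\phi^*$, we obtain $p_i\le p^*_i$. Consequently $D(p^*)\le D(p)$, and so $q_N(p^*)\le s_N$. □

### Proof of Remark 2

For almost every $z\in Z_i(p)$, we have $\beta_ih_z(\phi^*)=g_z(p^*)$. Also,
$$g_z(p^*)=g_z(p)\int_0^\infty\mathbf 1\{rg_z(p)\le g_z(p^*)\}\,dr.$$
Let $W_r=\{z\in Z_i(p):rg_z(p)>g_z(p^*)\}$. By Tonelli's theorem,
$$\beta_i\tau_i(\phi^*)=\int_0^\infty\Big[y_iG_i(y)-\int_{W_r}z_iy_i\,d\nu\Big]dr.$$
If $r\le y_i^*/y_i$, then $W_r$ is empty. Otherwise, $W_r$ is the set of segments that $i$ wins when $y$ is replaced by $y\vee(y^*/r)$. By Lemma 2(i), the inner integral is then $y_iG_i(y\vee(y^*/r))$. The bracket vanishes for $r>\max_jy_j^*/y_j$, and the formula follows. □

### Proof of Proposition 1

Let $N=\{1,2,3\}$, with indices taken modulo 3, and let $p=c=0$. These prices are competitive, since any cut leads to a loss. A class of travelers with valuations $a\in\mathbb R^3$ follows the MNL model with $y_j=e^{\beta(a_j-x_j)}$. For each $i\in N$ there are three classes:

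| Class | $a_i$ | $a_{i+1}$ | $a_{i+2}$ | Mass |
|---|---|---|---|---|
| $(i,1)$ | 2 | 1 | 0 | 1 |
| $(i,2)$ | 1 | 0 | 0 | 1 |
| $(i,3)$ | 100 | 0 | 0 | 0.02 |

Normalizing the masses would only rescale the game. We let $\beta\to\infty$.

**Step 1. Pairs.** Let $x_i=99.99$, $x_{i+1}=0.99$ and $x_{i+2}=0$. With probability tending to one, classes $(i,1)$, $(i+1,1)$ and $(i+1,2)$ buy service $i+1$, and class $(i,3)$ buys service $i$. No class causes a loss. Hence $v^F(\{i,i+1\})\ge4.96$ for large $\beta$.

**Step 2. The grand coalition.** Fix any $x$ and any class. A service with $x_j>a_j+0.01$ earns at most $x_je^{-\beta(x_j-a_j)}$ per traveler, which tends to zero uniformly in $x$. The other services together earn, per traveler, at most the positive part of the highest of their prices.

Call $x_i$ *low* if $x_i\le1.01$, *high* if $x_i>2.01$, and *medium* otherwise. Up to a uniform $o(1)$ term, the classes $(i,1)$, $(i,2)$ and $(i,3)$ together yield at most

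- $1.01+1.01+0.0202$ if $x_i$ is low;
- $2.01+0.01+0.0402$ if $x_i$ is medium;
- $0.01+0.01+2.0002+\mathbf 1\{x_{i+1}\text{ is low}\}$ if $x_i$ is high.

At most one of the three indices $i$ can have $x_i$ high and $x_{i+1}$ low. Hence $v^F(N)\le3\cdot2.07+1=7.21$ for large $\beta$.

Adding the core constraints of the three pairs would give $2\cdot7.21\ge3\cdot4.96$, which is false. So the core is empty. □

### Proof of Theorem 2

In an MNL situation, operator $i$ always wins the $i$-th unit vector. Applying (5) to that segment and dividing by $1+D(x)$ gives
$$\pi_i(x)\le\phi\,q_i(x)+\tau_i(\phi)\,q_0(x)\qquad\text{for all }x\text{ and }\phi.\tag{9}$$
In the rest of this proof, $\phi=\phi_\rho$, $\tau_i=\tau_i(\phi)$ and $T=T(\phi)$.

**Step 1. Stability.** Let $x$ be feasible for $v^\rho(M)$ and put $\Delta=s_M-q_M(x)$. Then $0\le\Delta\le(1-\rho)s_M$. The constraint on the outsiders gives $q_0(x)\le s_0+\Delta$. By (9) and $0\le\tau_M\le T$,
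$$\pi_M(x)\le\phi s_M+\tau_Ms_0+(\tau_M-\phi)\Delta\le\phi s_M+\tau_Ms_0+(T-\phi)^+(1-\rho)s_M=E^\rho_M.$$

**Step 2. Efficiency.** The vector $p^\phi$ is feasible for $v^\rho(N)$. With $\Delta=s_N-q_N(p^\phi)$, the equality case of (2) reads
$$\pi_N(p^\phi)=\phi s_N+Ts_0+(T-\phi)\Delta.$$
If $T>\phi$, then $\phi<\phi^*$ and $q_N(p^\phi)>q_N(p^*)$. By the definition of $\phi_\rho$, this forces $q_N(p^\phi)=\rho s_N$, so $\Delta=(1-\rho)s_N$. If $T<\phi$, the same reasoning gives $q_N(p^\phi)=s_N$, so $\Delta=0$. In both cases, and also when $T=\phi$, we get $\pi_N(p^\phi)=E_N^\rho$. With Step 1, this shows that $v^\rho(N)=E^\rho_N$.

**Step 3. The case $\rho=1$.** When the outsiders keep their prices, $q_M$ is strictly increasing in $\sum_{i\in M}y_i$. A vector that is feasible for $v^{TC}(M)$ thus leaves this sum, and hence every outsider's share, unchanged. So $v^{TC}\le v^1$, with equality at $N$, which gives the inclusion of cores.

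Next, $q_0(p^\phi)=s_0$, and (9) is an equality at $p^\phi$. Therefore
$$E^1_i=\pi_i(p^\phi)-\phi\,\big(q_i(p^\phi)-s_i\big).$$
With a common sensitivity $\beta$, the equation $D(p^\phi)=D(p)$ gives
$$\phi=\frac1\beta\Big(\ln\frac{D(c)}{D(p)}-1\Big).$$
This is the exchange price of Schlicher and Lurkin (2021), and $p^\phi$ is their optimal price vector. So $E^1$ is their MSE allocation. □

### Proof of Theorem 3

Let $\beta$ denote the common sensitivity.

**Step 1. A necessary condition.** Suppose that all margins $p_i-c_i$ equal the same number $m$ and that the core is non-empty. We claim that, at $y=y(p)$,
$$\frac{G_{ik}}{G_i}=\frac{G_{jk}}{G_j}\qquad\text{for all distinct }i,j,k\in N.\tag{10}$$

We have $p=p^\phi$ for $\phi=m-1/\beta$. The right-hand side of (2) is constant on the grand coalition's feasible set, so $v^{TC}(N)=\pi_N(p)$. Since $v^{TC}(\{i\})\ge\pi_i(p)$ for all $i$, the only possible core allocation is $(\pi_i(p))_{i\in N}$. Hence, for $M=N\setminus\{k\}$, the vector $p$ maximizes $\pi_M(x)$ subject to $q_M(x)=s_M$ and $x_k=p_k$.

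Now $q_M=1-(1+y_kG_k)/(1+G)$. For $i\in M$, differentiation at $p$ gives
$$\frac{\partial q_M}{\partial x_i}=\beta s_i\Big(y_k\frac{G_{ik}}{G_i}-s_0-s_k\Big),\qquad\frac{\partial\pi_M}{\partial x_i}=s_i+m\frac{\partial q_M}{\partial x_i}.$$
The first expression is negative, because $G_{ik}\le0$ by Lemma 2(ii). So the Lagrange multiplier rule applies, and there is a $\lambda$ with
$$s_i=(\lambda-m)\frac{\partial q_M}{\partial x_i}\qquad\text{for all }i\in M.$$
Thus $s_i^{-1}\,\partial q_M/\partial x_i$ does not depend on $i\in M$, which is (10).

**Step 2. Solving for $G$.** Suppose that the core is always non-empty. Every $y\in\mathbb R^N_{++}$ equals $y(p)$ in some situation with equal margins: take $p_i=c_i+1$ and $\alpha_i=\ln y_i+\beta p_i$. (For large $c_i$, all these parameters are even positive.) So (10) holds on all of $\mathbb R^N_{++}$.

By (10), the ratio $G_{ij}/(G_iG_j)$ is the same for any two pairs of distinct indices that share an index, and hence for all pairs. Call it $\kappa(y)$. The function $\kappa$ is non-positive, continuously differentiable and homogeneous of degree $-1$. It satisfies
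$$\partial_j\ln G_i=\kappa G_j\qquad\text{for all }j\ne i.$$
Given $j\ne k$, choose $i\notin\{j,k\}$. Equality of the mixed partial derivatives of $\ln G_i$ gives $G_j\,\partial_k\kappa=G_k\,\partial_j\kappa$. So $\nabla\kappa=\eta\nabla G$ for a scalar function $\eta$. Taking the inner product with $y$ and using Euler's identity yields $-\kappa=\eta G$. Hence
$$\nabla(\kappa G)=(\eta G+\kappa)\nabla G=0,$$
and $\kappa G=1-\mu$ for a constant $\mu\ge1$.

Let $F=G^\mu$. For $i\neq j$,
$$F_{ij}=\mu G^{\mu-2}\big(GG_{ij}+(\mu-1)G_iG_j\big)=0.$$
So $F_i$ depends only on $y_i$. It is positive and homogeneous of degree $\mu-1$, which means that $F_i=\mu b_iy_i^{\mu-1}$ for some $b_i>0$. Euler's identity now gives $F=\sum_ib_iy_i^\mu$, so $G$ is a single-nest logit model.

**Step 3. Sufficiency.** Let $G(y)=(\sum_ib_iy_i^\mu)^{1/\mu}$. Put $\tilde y_i(x)=b_iy_i(x)^\mu$ and $Y(x)=\sum_i\tilde y_i(x)$. Then
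$$q_i=\frac{\tilde y_i}{Y}\cdot\frac{Y^{1/\mu}}{1+Y^{1/\mu}}.$$
With the outsiders' prices fixed, $q_M$ is strictly increasing in $\tilde y_M$. The constraint $q_M(x)=s_M$ is thus equivalent to $\tilde y_M(x)=\tilde y_M(p)$, and it implies that $Y(x)=Y(p)$. Therefore
$$v^{TC}(M)=C\cdot\sup\Big\{\sum_{i\in M}(x_i-c_i)\tilde y_i(x):\ \tilde y_M(x)=\tilde y_M(p)\Big\},$$
where $C>0$ does not depend on $M$.

The same formula, with another positive constant, describes the TC game of the MNL situation with qualities $\mu\alpha_i+\ln b_i$ and sensitivity $\mu\beta$. That game has a non-empty core by Theorem 2, and so does every positive multiple of it. □

### Proof of Theorem 4

**Step 1. Best responses and equilibrium.** In an MNL situation,
$$\frac{\partial\pi_j}{\partial x_j}=q_j\big[1-\beta_j(x_j-c_j)(1-q_j)\big].$$
The term $\beta_j(x_j-c_j)(1-q_j)$ is non-positive for $x_j\le c_j$ and increases strictly to infinity for $x_j>c_j$. So the best response is unique, and
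$$x_j\le BR_j(x_{-j})\iff\beta_j(x_j-c_j)\big(1-q_j(x)\big)\le1,\tag{11}$$
with equality on one side exactly when there is equality on the other.

In terms of shares, the equilibrium conditions read $s_je^{1/(1-s_j)}=s_0e^{\alpha_j-\beta_jc_j}$. They define each $s_j\in[0,1)$ as a continuous increasing function of $s_0\ge0$ that vanishes at $0$. Exactly one $s_0$ satisfies $s_0+s_N=1$, so the equilibrium exists and is unique.

**Step 2. Stability.** Efficiency holds because $v^R(N)=\phi^*=E_N$. Let $x$ be feasible for $v^R(M)$. If an outsider $j$ has $x_j>p_j$, then $x_j\le BR_j(x_{-j})$. By (11),
$$(x_j-c_j)\big(1-q_j(x)\big)\le\frac1{\beta_j}=(p_j-c_j)(1-s_j).$$
Since $x_j-c_j>p_j-c_j>0$, we conclude that
$$x_j>p_j\ \Longrightarrow\ q_j(x)>s_j\qquad\text{for all }j\notin M.\tag{12}$$

*Case 1: $D(x)\le D(p)$.* Every outsider with $x_j\le p_j$ has $q_j(x)\ge s_j$, and by (12) so does every other outsider. Hence
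$$\Delta:=s_M-q_M(x)\ge q_0(x)-s_0\ge0.$$
We apply (9) with $\phi=\phi^*$ and use $\tau_M(\phi^*)\le T(\phi^*)=\phi^*$. This gives
$$\pi_M(x)\le E_M-\big(\phi^*-\tau_M(\phi^*)\big)\Delta\le E_M.$$

*Case 2: $D(x)>D(p)$.* An outsider with $x_j>p_j$ would have $q_j(x)<s_j$, contradicting (12). So $x$ is feasible for $v^F(M)$, and Theorem 1(b) gives $\pi_M(x)\le E_M$. □
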